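# Minimax-Optimal Tracking of Influence Relations under Adaptive Alterations

Claude

*Autonomous unpublished manuscript*

## Abstract

Rehearsal learning addresses the *avoiding undesired future (AUF)* problem by altering variables according to estimated influence relations. When these relations drift, they must be tracked from data that earlier alterations have shaped. Du et al. (2024) bounded the error of online gradient descent (OGD) for this task. In this paper, we determine the minimax error. Consider a variable with $d\ge2$ parents, noise variance $\sigma^2$ and root-mean-square drift $\Delta$, left unaltered at least once every $m$ rounds. Suppose that its parents satisfy a small-ball condition and have conditional second moments between $\mu I$ and $LI$. With $\delta=md\Delta$, the minimax long-run squared error is of order

$$\Big(\frac{\delta\sigma^2}{\mu}\Big)^{2/3}+\frac{(\sigma L\delta^2)^{2/3}}{\mu}+\frac{L\delta^2}{\mu},$$

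with no logarithmic gap. A debiased Kalman filter attains this rate under every admissible alteration policy. OGD with any constant step size is worse by a factor of order at least $(L/\mu)^{2/3}$. The middle term is caused by feedback from outcomes to later alterations.

## 1 Introduction

A prediction is most useful when one can act on it. Suppose that a model warns a shop of poor sales, and the shop responds by changing its prices. Choosing such a response is the avoiding undesired future (AUF) problem [22]. Rehearsal learning [18] approaches it by estimating how variables influence one another and evaluating candidate alterations in the estimated model.

Du et al. [4] extended this framework to non-stationary environments. Their main estimation result (Theorem 3.3 there), derived from Cutler et al. [2], concerns the drifting coefficient vector $\beta_t$ of one variable. It states that OGD with step size $\eta\le 1/(2L)$ satisfies

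$$\mathbb E\|\hat\beta_t-\beta_t\|^2\lesssim(1-\mu\eta)^{t/m}\|\hat\beta_0-\beta_0\|^2+\Big(\frac{m\Delta}{\mu\eta}\Big)^2+\frac{\eta\sigma_g^2}{\mu}.\tag{1}$$

Here $\sigma_g^2$ bounds the variance of the stochastic gradient, which can be $dL\sigma^2$ even at the true parameter.

This bound deteriorates with the condition number $\kappa=L/\mu$. Alterations make $\kappa$ large, because they move some variables far from their usual values while holding others nearly fixed. The strongly excited directions can also change in each round in response to past outcomes, so a fixed preconditioner does not help in general. We ask how much of the dependence on $\kappa$ is unavoidable.

This paper makes three contributions.

1. We propose the *debiased Kalman tracker* (DKT). It replaces the last term of Eq. (1) by $\eta d\sigma^2$, and it can forget old data much faster than OGD without becoming unstable.
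2. We prove a lower bound that matches in all of $d,m,\Delta,\sigma,\mu,L$. It holds in linear Gaussian models, even if the estimator observes every variable and knows the alteration policy.
3. We show that OGD is polynomially suboptimal in $\kappa$ in every regime, and that feedback can increase the optimal error by a polynomial factor.

**Organization.** Sec. 2 recalls the model, and Sec. 3 presents the method and its guarantees. Sec. 4 covers related work, Sec. 5 compares the rates, and Sec. 6 concludes. The proofs are in Appendix B.

## 2 Preliminaries

A linear structural rehearsal model (SRM) [18, 4] consists of a graph and one equation per vertex. We fix a vertex $V$ and omit its index. Its parents in round $t$ form a vector $\mathrm{PA}_t\in\mathbb R^d$, and

$$V_t:=\beta_t^\top\mathrm{PA}_t+\varepsilon_t.\tag{2}$$

An *alteration* assigns values to some vertices and suspends their equations for that round. A *policy* chooses alterations from the available observations, possibly at random. Let $O_t$ be the event that $V$ is not altered in round $t$, so that Eq. (2) applies.

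We write $\|x\|_G^2=x^\top Gx$ and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. Matrix norms are operator norms.

## 3 The proposed approach

### 3.1 Formulation

Let $\mathcal H_t$ be the history through round $t$, including quantities hidden from the estimator. The estimate $\hat\beta_t$ may use the observations made before round $t$. An environment and a policy are *admissible* if the following conditions hold, where $\Delta,\sigma,\mu,q>0$.

- **(A1)** $\beta_t$ is $\mathcal H_{t-1}$-measurable, and $\mathbb E\|\beta_{t+1}-\beta_t\|^2\le\Delta^2$.
- **(A2)** Among any $m$ consecutive rounds, $O_t$ occurs at least once.
- **(A3)** Given $\mathcal H_{t-1}$, $O_t$ and $\mathrm{PA}_t$, the noise $\varepsilon_t$ has mean zero and variance at most $\sigma^2$.
- **(A4)** Given $\mathcal H_{t-1}$ and $O_t$, we have $\mu I\preceq\mathbb E[\mathrm{PA}_t\mathrm{PA}_t^\top]\preceq LI$, and $\mathbb P((u^\top\mathrm{PA}_t)^2\ge\mu/2)\ge q$ for every unit vector $u$.

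The drift bound in (A1) is that of [2], and it includes the deterministic paths of [4]. The small-ball condition in (A4) takes the place of the bound on $\sigma_g^2$. Conditionally Gaussian parents satisfy it with $q=1/12$ (Appendix A). From here on, constants hidden in $\lesssim$ depend only on $q$, and constants in lower bounds are absolute.

With $\delta=md\Delta$, define $\mathcal R=R_1+R_2+R_3$, where

$$R_1=\Big(\frac{\delta\sigma^2}{\mu}\Big)^{2/3},\qquad R_2=\frac{(\sigma L\delta^2)^{2/3}}{\mu}=\kappa^{2/3}\delta\sqrt{R_1},\qquad R_3=\kappa\delta^2.$$

### 3.2 The DKT algorithm

DKT divides time into blocks, each consisting of $n$ windows of $m$ rounds. From the first unaltered round of window $i$, it takes the sample $(p_i,y_i)=(\mathrm{PA}_t,V_t)/\sqrt\mu$. Its constants are

$$a=\frac q{400},\qquad D=3d\kappa^{1/3},\qquad \nu=\frac1{\kappa^{1/3}n^2},\qquad\gamma=\frac{an}D,\qquad n_0=\frac{768D}{a^2}.$$

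Below, $\hat\beta$ denotes the estimate at the start of the block.

#### 3.2.1 Pilot filter

The first component is a Kalman filter. Starting from $G_1=nI$ and $\tilde\beta_1=\hat\beta$, it computes

$$K_i=G_i+p_ip_i^\top,\quad\tilde\beta_{i+1}=\tilde\beta_i+K_i^{-1}p_i(y_i-p_i^\top\tilde\beta_i),\quad G_{i+1}=(K_i^{-1}+\nu I)^{-1}.\tag{3}$$

The weight this filter eventually gives to $y_i$ depends on later parents, which may have reacted to the noise in $y_i$. The filter can therefore be biased.

#### 3.2.2 Predictable weights

The second component uses weights $w_i$ that are fixed before $y_i$ is seen, an idea due to Deshpande et al. [3]. Starting from $Q_1=0\in\mathbb R^{d\times d}$, it computes

$$\begin{aligned}&U_i=\gamma Q_iG_i^{-1},\qquad h_i=\gamma p_i^\top G_i^{-1}p_i,\qquad w_i=\frac{U_ip_i}{1+h_i},\\&\bar Q_i=Q_i+I-aU_i-w_ip_i^\top,\qquad Q_{i+1}=\bar Q_iK_i^{-1}G_{i+1}.\end{aligned}\tag{4}$$

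Ideally, $w_ip_i^\top$ would average to $I$, and $Q_i$ records the accumulated shortfall. At each step, the part $\bar Q_i-Q_{i+1}$ of the shortfall is handed to the pilot. The damping term $aU_i$ keeps the weights bounded on every sample path.

#### 3.2.3 DKT

> **Algorithm 1** DKT
>
> **Input:** initial estimate $\hat\beta=\hat\beta_0$, block length $n\ge n_0$, and $m,\mu,L,q$.
>
> For each block:
>
> 1. Output $\hat\beta_t=\hat\beta$ in every round of the block.
> 2. Run Eqs. (3) and (4) for $i=1,\dots,n$.
> 3. Compute
> $$S=\sum_{i=1}^nw_i(y_i-p_i^\top\hat\beta)+\sum_{i=1}^n(\bar Q_i-Q_{i+1})(\tilde\beta_{i+1}-\hat\beta)+Q_{n+1}(\tilde\beta_{n+1}-\hat\beta).$$
> 4. Set $\hat\beta\leftarrow\hat\beta+S/(16n)$.

Each sample costs $O(d^3)$ operations, which is within the cost of the alteration step in [4]. The algorithm does not use the policy or the conditional laws of the parents.

### 3.3 Theoretical results

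**Theorem 3.1.** *Under (A1)–(A4), for every $n\ge n_0$ and $t\ge1$, DKT satisfies*

$$\mathbb E\|\hat\beta_t-\beta_t\|^2\lesssim e^{-t/(64mn)}\,\mathbb E\|\hat\beta_0-\beta_0\|^2+\Big(1+\frac{d\kappa^{2/3}}n\Big)\Big((mn\Delta)^2+\frac{d\sigma^2}{\mu n}\Big).$$

*For $n=\lceil\max\{n_0,n_1\}\rceil$ with $n_1=(d\sigma^2/(\mu m^2\Delta^2))^{1/3}$, the second term is $\lesssim\mathcal R$.*

To compare with Eq. (1), put $\eta=1/(64\mu n)$. For $\eta\le1/(dL)$, the bound reads

$$e^{-\mu\eta t/m}\,\mathbb E\|\hat\beta_0-\beta_0\|^2+\Big(\frac{m\Delta}{\mu\eta}\Big)^2+\eta d\sigma^2.$$

The noise term is thus smaller by a factor of $\kappa$ in the worst case. Moreover, DKT allows $\eta$ of order $\kappa^{2/3}/(dL)$, whereas OGD can diverge once $\eta\ge4/(dL)$. The next theorem shows that only the constant in the long-run error can be improved.

**Theorem 3.2.** *Let $d\ge2$ and $q\le1/12$. For all sufficiently large $t$ and every estimator $\hat\beta_t$, there is an admissible linear Gaussian SRM with $\beta_0=0$ in which*

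$$\mathbb E\|\hat\beta_t-\beta_t\|^2\gtrsim\mathcal R.$$

*This holds even if the estimator observes all variables and knows the graph, the noise variances and the policy. If only deterministic paths are allowed, the lower bound is $R_1+(R_2+R_3)/\chi$, where $\chi=1+(\log\kappa)/d$.*

For deterministic paths, the rate is therefore exact when $d\gtrsim\log\kappa$, and exact up to one logarithm otherwise.

A sharper analysis of OGD could not give the same result.

**Proposition 3.3.** *Let $d\ge2$ and $q\le1/12$. For OGD on $\mathbb R^d$ with any constant step size, some admissible environment with a deterministic path has*

$$\limsup_t\mathbb E\|\hat\beta_t-\beta_t\|^2\gtrsim\kappa^{2/3}R_1+\kappa R_3\gtrsim\kappa^{2/3}\mathcal R.$$

Finally, $R_2$ disappears when alterations do not react to the noise.

**Proposition 3.4.** *Assume (A1)–(A4). Suppose that the noises $\varepsilon_t$ are independent of one another and jointly independent of $(\beta_t,O_t,\mathrm{PA}_t)_t$. Then a block ridge estimator with finite initial error satisfies*

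$$\limsup_t\mathbb E\|\hat\beta_t-\beta_t\|^2\lesssim R_1+R_3\log^2(1+\kappa).$$

## 4 Related work

**Rehearsal learning.** The framework of [18, 22] has been extended to long-term objectives [5] and to non-parametric models [6]. The closest work is that of Du et al. [4], whose tracking problem we study.

**Tracking under drift.** The rate $R_1$ is the classical rate for Lipschitz regression. Cutler et al. [2] analyze stochastic gradient methods under drift. Huang and Wang [9] obtain adaptive regret bounds for independent data, optimal up to logarithms when the curvature parameters are treated as constants. Recent work covers weighted risk minimization [1] and drifting affine fixed points, with scalar lower bounds [12]. Closed-loop data are classical in adaptive filtering [7], and recent results cover momentum methods [10]. To our knowledge, none of these works determines the minimax dependence on the condition number under feedback.

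**Other related topics.** Our weights build on online debiasing for a fixed parameter [3, 11]. We add the damping term and the coupling to a forgetting filter. The matrix recursion (3) and its determinant analysis are close to those of Vaits et al. [21], and Lemma B.3 follows the quadratic-form method of Lai and Wei [13]. Feedback bias is familiar in econometrics [17, 16], and lower bounds for stationary adaptive designs appear in [11, 14]. Our lower bound also uses the observation that jointly changing mechanisms act as a confounder [8]. The small-ball condition comes from [15, 19].

## 5 Comparison of rates

This paper is theoretical and reports no experiments. Table 1 evaluates the results in terms of the noise-to-drift ratio $x=\sigma^2/(\mu\delta^2)$.

*Table 1: Order of the worst-case long-run squared error, divided by $\delta^2$.*

| Regime | OGD (at least) | DKT and minimax |
|---|---|---|
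| $x\le\kappa$ | $\kappa^2$ | $\kappa$ |
| $\kappa\le x\le\kappa^2$ | $\kappa^2$ | $\kappa^{2/3}x^{1/3}$ |
| $x\ge\kappa^2$ | $(\kappa x)^{2/3}$ | $x^{2/3}$ |

At $x=\kappa^{3/2}$, the minimax error has order $\kappa^{7/6}\delta^2$. Without feedback, Prop. 3.4 gives $\kappa\delta^2\log^2(1+\kappa)$. Feedback thus has a polynomial cost even with two parents.

## 6 Conclusion

We have determined the minimax error of tracking a linear influence relation under adaptive alterations, and attained it in polynomial time.

The result has several limitations. As with Eq. (1), the best tuning requires the problem parameters, including $\Delta$. The constants are large and depend on $q$. Condition (A4) excludes policies that make the second-moment matrix singular. Finally, the guarantees concern estimation, and we do not analyze the cost of the resulting decisions.

## A Discussion

The Paley–Zygmund inequality gives

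$$\mathbb P\big(Z^2\ge\tfrac12\mathbb EZ^2\big)\ge\frac{(\mathbb EZ^2)^2}{4\,\mathbb EZ^4}.$$

Given the second-moment bounds, the small-ball condition therefore holds with $q=1/12$ whenever every projection $Z=u^\top\mathrm{PA}_t$ satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$ conditionally. This covers Gaussian variables with any mean. It also covers linear combinations of independent random signs and centered Gaussians.

A bound on the gradient variance throughout a ball around $\beta_t$ also bounds fourth moments. It therefore implies the condition for some $q>0$, although this $q$ depends on the bound.

Second moments alone are not enough. Multiplying $\mathrm{PA}_t$ by $\pi^{-1/2}$ with probability $\pi$, and by zero otherwise, preserves them while making informative rounds arbitrarily rare.

## B Proofs

### B.1 Proof of Theorem 3.1

By rescaling we may take $\mu=1$ and $L=\kappa$, replacing $\sigma^2$ by $\sigma^2/\mu$ at the end. We may also assume that the initial error is finite in $L^2$.

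Fix a block covering rounds $\tau+1,\dots,\tau+mn$, and put $\mathcal F_i=\mathcal H_{\tau+im}$. Write $y_i=p_i^\top\theta_i+\varepsilon_i$, where $\theta_i$ is the parameter in the sampled round. Unmarked sums run over $i=1,\dots,n$.

The event that round $t$ is sampled is the intersection of $O_t$ with an event in $\mathcal H_{t-1}$. Summing over the rounds of window $i$ shows that $p_i$ satisfies (A4) given $\mathcal F_{i-1}$. In the same way, $\varepsilon_i$ satisfies (A3) given $(\mathcal F_{i-1},\theta_i,p_i)$.

Let $F_i=K_i-G_{i+1}$. Diagonalizing $K_i$, and using $G_{i+1}^{-1}\preceq G_i^{-1}+\nu I$, gives

$$F_i\succeq\nu G_{i+1}^2,\qquad G_{i+1}\preceq\nu^{-1}I,\qquad\gamma G_i^{-1}\preceq\frac{2\gamma}nI\preceq\frac18I.\tag{5}$$

**Lemma B.1 (Leverage).** *We have $\mathbb E[\sum p_i^\top K_i^{-1}p_i\mid\mathcal F_0]\le D$.*

*Proof.* Note that

$$p_i^\top K_i^{-1}p_i=1-\frac{\det G_i}{\det K_i}\le\log\frac{\det K_i}{\det G_i},\qquad\frac{\det K_i}{\det G_{i+1}}=\det(I+\nu K_i).$$

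Hence the sum is at most $\log\det(G_{n+1}/n)+\nu\sum\operatorname{tr}K_i$.

Let $g_i=\mathbb E[\operatorname{tr}G_i\mid\mathcal F_0]/d$. The function $\phi(x)=x/(1+\nu x)$ is increasing and concave, so $g_{i+1}\le\phi(g_i+\kappa)$. The number $\bar g=\kappa^{2/3}n\ge g_1$ satisfies $\nu\bar g^2=\kappa$, and hence $\phi(\bar g+\kappa)\le\bar g$. Thus $g_i\le\bar g$ for all $i$.

By Jensen's inequality, the expected sum is at most

$$d\log\kappa^{2/3}+\nu nd(\bar g+\kappa)=2d\log\kappa^{1/3}+d\kappa^{1/3}+d\kappa^{2/3}/n\le D.$$

The last step uses $2\log x\le x$ and $n\ge\kappa^{1/3}$. □

**Lemma B.2 (Weights).** *For a unit vector $v$, put $u_i=U_i^\top v$ and $\omega_i=v^\top w_i$, with $U_{n+1}$ defined as in Eq. (4). On every sample path and for every $v$,*

$$\frac1\gamma\Big(\|u_{n+1}\|_{G_{n+1}}^2+\sum\|u_{i+1}\|_{F_i}^2\Big)+a\sum\|u_i\|^2+2\sum\omega_i^2\le\frac{3n}a.\tag{6}$$

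*Moreover, $\bar U=\frac an\sum U_i$ satisfies $\|\bar U\|\le\sqrt3$, and $\mathbb E[\|\bar U^\top v\|\mid\mathcal F_0]\le1/2$ for every $\mathcal F_0$-measurable unit vector $v$.*

*Proof.* Put $x_i=Q_i^\top v$, $\bar x_i=\bar Q_i^\top v$ and $M=\gamma G_i^{-1}$. Eq. (4) gives

$$\gamma x_i=G_iu_i,\qquad\gamma\bar x_i=K_iu_{i+1},\qquad\bar x_i=x_i+v-au_i-\omega_ip_i.\tag{7}$$

Since $Mx_i=u_i$ and $u_i^\top p_i=(1+h_i)\omega_i$,

$$\|\bar x_i\|_M^2=\|x_i\|_M^2+2u_i^\top v-2a\|u_i\|^2-2(1+h_i)\omega_i^2+\|v-au_i-\omega_ip_i\|_M^2.$$

By Eq. (5), the last term is at most $\frac12+\frac a2\|u_i\|^2+2h_i\omega_i^2$. Also, $2u_i^\top v\le\frac a2\|u_i\|^2+\frac2a$. Therefore

$$\|\bar x_i\|_M^2+a\|u_i\|^2+2\omega_i^2\le\|x_i\|_M^2+3/a.$$

Now $\|x_i\|_M^2=\gamma^{-1}\|u_i\|_{G_i}^2$, while

$$\|\bar x_i\|_M^2\ge\gamma\|\bar x_i\|^2_{K_i^{-1}}=\gamma^{-1}\big(\|u_{i+1}\|^2_{G_{i+1}}+\|u_{i+1}\|^2_{F_i}\big).$$

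Summing from $u_1=0$ proves Eq. (6). Cauchy–Schwarz then gives $\frac an\sum\|u_i\|\le\sqrt3$, so $\|\bar U\|\le\sqrt3$.

For the last claim, condition on $\mathcal F_0$. Call $i$ *bad* if $\mathbb P(h_i>1\mid\mathcal F_{i-1})>q/2$, and *good* otherwise.

Since $\gamma\ge1$, the event $h_i>1$ implies $p_i^\top K_i^{-1}p_i>1/(2\gamma)$. By Lemma B.1, the expected number of bad indices is at most $4\gamma D/q=n/100$. Eq. (6) and Cauchy–Schwarz yield

$$\frac an\,\mathbb E\sum_{i\text{ bad}}\|u_i\|\le\sqrt{3/100}<\frac14.$$

For good $i$, both $h_i\le1$ and $(u_i^\top p_i)^2\ge\|u_i\|^2/2$ hold with conditional probability at least $q/2$. Hence $\mathbb E[\omega_i^2\mid\mathcal F_{i-1}]\ge q\|u_i\|^2/16$. Eq. (6) then gives $\mathbb E\sum_{i\text{ good}}\|u_i\|^2\le24n/(aq)$, so

$$\frac an\,\mathbb E\sum_{i\text{ good}}\|u_i\|\le\sqrt{24a/q}<\frac14.\qquad\square$$

**Lemma B.3 (Pilot).** *Put $\theta_{n+1}=\theta_n$, $z_i=\theta_{i+1}-\theta_i$, $e_i=\theta_i-\tilde\beta_i$ and $\bar e_i=\theta_i-\tilde\beta_{i+1}$. Then*

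$$\mathcal E=\|e_{n+1}\|^2_{G_{n+1}}+\sum\big(\|\bar e_i\|_{F_i}+\nu^{-1/2}\|z_i\|\big)^2$$

*satisfies $\mathbb E\mathcal E\le4n\,\mathbb E\|e_1\|^2+4\sigma^2D+56\kappa^{1/3}n^3m^2\Delta^2$.*

*Proof.* We have $K_i\bar e_i=G_ie_i-p_i\varepsilon_i$ and $G_iK_i^{-1}G_i\preceq G_i$. By (A3),

$$\mathbb E\|\bar e_i\|_{K_i}^2\le\mathbb E\|e_i\|_{G_i}^2+\sigma^2\,\mathbb E\,p_i^\top K_i^{-1}p_i.$$

Next, $e_{i+1}=\bar e_i+z_i$, and Eq. (5) gives $\|G_{i+1}\bar e_i\|\le\nu^{-1/2}\|\bar e_i\|_{F_i}$. Expanding the square, we obtain

$$\|e_{i+1}\|_{G_{i+1}}^2\le\|\bar e_i\|_{K_i}^2-\tfrac12\|\bar e_i\|^2_{F_i}+3\nu^{-1}\|z_i\|^2.$$

Summing and applying Lemma B.1 gives

$$\mathbb E\Big[\|e_{n+1}\|_{G_{n+1}}^2+\tfrac12\sum\|\bar e_i\|_{F_i}^2\Big]\le n\,\mathbb E\|e_1\|^2+\sigma^2D+3\nu^{-1}\sum\mathbb E\|z_i\|^2.$$

Finally, $\|z_i\|$ is at most the length of the parameter path over two windows, so $\mathbb E\|z_i\|^2\le4m^2\Delta^2$. The claim follows from $(x+y)^2\le2x^2+2y^2$. □

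*Proof of Theorem 3.1.* Let $f=\beta_\tau-\hat\beta$ be the error at the start of the block. Let $\Lambda=\sum_{t=\tau}^{\tau+mn-1}\|\beta_{t+1}-\beta_t\|$, so that $\|\Lambda\|_{L^2}\le mn\Delta$.

Using $w_ip_i^\top+\bar Q_i=Q_i+I-aU_i$ and summing by parts, we obtain

$$S=\sum(I-aU_i)(\theta_i-\hat\beta)+\sum w_i\varepsilon_i+r,\tag{8}$$

where

$$r=\sum Q_{i+1}z_i-\sum(\bar Q_i-Q_{i+1})\bar e_i-Q_{n+1}e_{n+1}.$$

We bound the three terms in turn. The first differs from $n(I-\bar U)f$ by at most $(1+\sqrt3)n\Lambda$. To see this, test against a unit vector and use $\frac an\sum\|u_i\|\le\sqrt3$.

The second term is a martingale sum. Applying Eq. (6) to each coordinate vector bounds its second moment by $3nd\sigma^2/(2a)$.

For the third term, Eq. (7) gives

$$\gamma v^\top r=\sum u_{i+1}^\top(G_{i+1}z_i-F_i\bar e_i)-u_{n+1}^\top G_{n+1}e_{n+1}.$$

By Eqs. (5), (6) and Cauchy–Schwarz, $(v^\top r)^2\le3n\mathcal E/(a\gamma)$ for all unit $v$ simultaneously. Thus $\|r\|^2\le3D\mathcal E/a^2$. Since $\|e_1\|\le\|f\|+\Lambda$, Lemma B.3 gives

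$$\frac{\|r\|_{L^2}}n\le\frac{\sqrt{3D}}{an}\Big(2\sqrt n\,(\|f\|_{L^2}+mn\Delta)+2\sigma\sqrt D+8\kappa^{1/6}n^{3/2}m\Delta\Big).$$

Because $n\ge n_0$, the coefficient of $\|f\|_{L^2}$ here is at most $1/8$.

The vector $f$ is $\mathcal F_0$-measurable, and $(1+\sqrt3)^2\le8$. Lemma B.2 therefore yields

$$\mathbb E\big\|f-\tfrac1{16}(I-\bar U)f\big\|^2\le\big(1-\tfrac1{16}+\tfrac8{256}\big)\mathbb E\|f\|^2\le\big(1-\tfrac1{64}\big)^2\,\mathbb E\|f\|^2.$$

The error at the start of the next block is $f^+=f+(\beta_{\tau+mn}-\beta_\tau)-S/(16n)$. By Minkowski's inequality,

$$\|f^+\|_{L^2}\le\big(1-\tfrac1{128}\big)\|f\|_{L^2}+C_q\Big(mn\Delta+\sigma\sqrt{d/n}+\frac{\sigma D}n+\kappa^{1/6}\sqrt{Dn}\,m\Delta\Big),$$

where $C_q$ depends only on $q$. Iterate this over the $\lfloor(t-1)/(mn)\rfloor$ completed blocks, and add $mn\Delta$ for the drift in the current block. Squaring and substituting $D=3d\kappa^{1/3}$ proves the first assertion.

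For the tuned $n$, in the original scale, we have $d\sigma^2/(\mu n)\le(mn\Delta)^2$ and $mn\Delta\lesssim\sqrt{R_1}+\kappa^{1/3}\delta$. The second term of the bound is then

$$\lesssim(mn\Delta)^2+\kappa^{2/3}\delta\cdot mn\Delta\lesssim\mathcal R.\qquad\square$$

### B.2 Proof of Theorem 3.2

Notation introduced in this subsection is local to it. The noise of $V$ is $\mathcal N(0,\sigma^2)$. We leave $V$ unaltered exactly in the rounds congruent to $t$ modulo $m$, which we call *sample rounds*. In all other rounds, every variable is altered to zero. In a *default* sample round, the parents of $V$ are altered to a fresh $\mathcal N(0,\mu I)$ vector.

**Lemma B.4.** *With deterministic paths and default rounds, the worst-case error of every estimator is at least $\max\{R_1/5,\delta^2/8\}$ for large $t$.*

*Proof.* For a unit vector $\theta$, take $\beta_{t'}=(\lambda-(t-t')\Delta)_+\theta$ for $t'\le t$, and keep the path constant afterwards.

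First let $\lambda=\sqrt{R_1}$, and draw $\theta$ uniformly from $\{\pm d^{-1/2}\}^d$. This is Assouad's construction [20]. The Kullback–Leibler divergence between two data laws that differ in one sign is

$$\frac{2\mu}{d\sigma^2}\sum_{i\ge1}(\lambda-im\Delta)_+^2\le\frac{2\mu\lambda^3}{3\delta\sigma^2}=\frac23.$$

By Pinsker's inequality, each sign is misjudged with probability at least $(1-3^{-1/2})/2>1/5$. Each such mistake costs at least $\lambda^2/d$.

Next let $\lambda=\delta/2$, and draw $\theta$ uniformly from the sphere. Fewer than $d/2$ samples depend on $\theta$. The posterior is invariant under negating the component of $\theta$ orthogonal to their parent vectors. This component has expected squared norm at least $1/2$, so the Bayes risk is at least $\lambda^2/2$. □

*Proof of Theorem 3.2.* We construct two models with opposite signs of one coefficient but identical data laws.

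**Step 1: parameters.** Let $k=d-1$ and $C_1=2048$. Set $\bar\Delta=m\Delta/2$ for random paths, and $\bar\Delta=m\Delta/\sqrt{C_1\chi}$ for deterministic paths. Let $\bar\delta=k\bar\Delta$, and let $\bar R_2,\bar R_3$ denote $R_2,R_3$ with $\delta$ replaced by $\bar\delta$. Define

$$b=\begin{cases}\lfloor(k\sigma^2/(L\bar\Delta^2))^{1/3}\rfloor&\text{if }\sigma^2\ge L\bar\delta^2\quad\text{(case I)},\\\lceil k/3\rceil&\text{otherwise}\quad\text{(case II)},\end{cases}$$

$$P=\frac{Lb^2\bar\Delta^2}{32},\quad s^2=4\mu,\quad\lambda^2=\frac{P^2}{4s^2(P+\sigma^2)},\quad r^2=\frac{b^2\bar\Delta^2}k,\quad\varrho=\frac{\sqrt{C_1\chi}}4\,b\bar\Delta.$$

In case I, $P\asymp(L\bar\delta^2\sigma^4)^{1/3}\le\sigma^2$. In case II, $P\asymp L\bar\delta^2>\sigma^2$. In both cases, $\lambda^2\asymp\max\{\bar R_2,\bar R_3\}$ and $\lambda^2\le\max\{\bar R_2,\bar R_3\}$. In view of Lemma B.4, it suffices to prove a lower bound of order $\lambda^2$.

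That lemma already gives this bound if $\lambda^2\le R_1$, or if $\kappa$ is at most an absolute constant $\kappa_0$. Assume that neither holds.

Since $\bar R_2\le\kappa^{2/3}\bar\delta\sqrt{R_1}$, we get $\lambda\le\kappa^{2/3}\bar\delta$. Also, $b\bar\Delta\le\kappa^{-1/3}\sqrt{R_1}$ in case I, and $b\bar\Delta\le\bar\delta\asymp\kappa^{-1/2}\lambda$ in case II. Thus $b\bar\Delta\lesssim\kappa^{-1/3}\lambda$ with an absolute constant. As $\chi\le1+\log\kappa$, a sufficiently large $\kappa_0$ ensures

$$\kappa\ge16,\qquad\varrho\le\lambda/2,\qquad N:=b+\lceil\lambda/\bar\Delta\rceil\le3\kappa d.\tag{9}$$

Index the last $N$ sample rounds before $t$ by $i=1,\dots,N$. All other sample rounds are default rounds.

Let $g_0=0$, and draw independent *knots* $g_1,\dots,g_{\lceil N/b\rceil}\sim\mathcal N(0,r^2I_k)$. Let $\psi_i$ interpolate them linearly, with $\psi_{lb}=g_l$. Put $\lambda_i=\min\{\lambda,(i-b)_+\bar\Delta\}$.

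In model $h\in\{+1,-1\}$, the parameter at index $i$ is $(\psi_i,h\lambda_i)$. It is zero up to index $0$, linear between indices, and constant after index $N$. In particular, the last coordinate of $\beta_t$ is $h\lambda$.

**Step 2: the ideal models.** The parents of $V$ are $(X,W)\in\mathbb R^k\times\mathbb R$. We define the data recursively.

Let $\hat\psi_i^h$ and $\Sigma_i$ be the posterior mean and covariance of $\psi_i$ in model $h$, viewed as functions of the data before index $i$. We verify below that $\Sigma_i$ does not depend on $h$. Give $X_i$ independent uniform coordinates $\pm\sqrt L/2$ in an orthonormal eigenbasis of $\Sigma_i$. Then

$$P_i:=X_i^\top\Sigma_iX_i=\tfrac L4\operatorname{tr}\Sigma_i.$$

For $i\le b$, set $f_i=0$ and $\alpha_i=0$. For $i>b$, set

$$f_i=\frac{\hat\psi_i^--\hat\psi_i^+}{2\lambda_i},\qquad\alpha_i=\frac{2\lambda_is^2}{P_i+\sqrt{P_i^2-4\lambda_i^2s^2P_i}}.$$

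This choice satisfies

$$\lambda_i(\alpha_i^2P_i+s^2)=\alpha_iP_i.\tag{10}$$

With $T_i=X_i^\top(\psi_i-\hat\psi_i^h)$ and fresh $\xi_i\sim\mathcal N(0,1)$, generate

$$W_i=X_i^\top f_i-h\alpha_iT_i+s\xi_i,\qquad V_i=X_i^\top\psi_i+h\lambda_iW_i+\varepsilon_i.\tag{11}$$

Given $h$, $X_i$ and the past, observing $(W_i,V_i)$ amounts to two independent Gaussian measurements of $X_i^\top\psi_i$, with total precision $\alpha_i^2/s^2+\sigma^{-2}$. By induction, the posterior covariance of the knots depends only on the earlier $X_j$, and not on $h$. The sequence $(X_i)$ is therefore a function of its own random signs. Conditional on this sequence, the knots and observations are jointly centered Gaussian.

We show by induction that $P_i\ge P$ for $i>b$. Since $4\lambda^2s^2\le P$, this makes $\alpha_i$ well defined. Because $\alpha_i\le2\lambda_is^2/P_i$ and $x^2/(x+\sigma^2)$ is increasing, it also gives

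$$\alpha_i\le\frac1{2\lambda},\qquad\frac{\alpha_i^2}{s^2}\le\frac{\lambda_i^2}{\lambda^2(P_i+\sigma^2)}\le\frac1{\sigma^2}.\tag{12}$$

These inequalities are trivial for $i\le b$.

For the induction step, take a knot $g_l$ nearest to $i>b$. Then $l\ge1$, this knot has weight at least $1/2$ in $\psi_i$, and at most $3b/2-1$ earlier indices measure it. Conditioning on the other knots can only reduce the covariance, so

$$\Sigma_i\succeq\tfrac14(r^{-2}I+\Gamma)^{-1}.$$

Here $\Gamma$ is a sum of at most $3b/2-1$ matrices $X_jX_j^\top$, with coefficients in $[0,2/\sigma^2]$.

In case I, $\operatorname{tr}\Gamma\le bLk/\sigma^2\le k/r^2$. In case II, $\operatorname{rank}\Gamma\le k/2$. Either bound gives $\operatorname{tr}(r^{-2}I+\Gamma)^{-1}\ge kr^2/2$, the first by Jensen's inequality. Hence $P_i\ge Lkr^2/32=P$.

**Step 3: the data laws agree.** Condition on $(X_i)$. Given the past, the means of $W_i$ and $V_i$ are

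$$X_i^\top f_i\qquad\text{and}\qquad\tfrac12X_i^\top(\hat\psi_i^++\hat\psi_i^-)$$

in both models. For $i\le b$, this holds because the models coincide up to that point. Subtracting the means leaves the innovations

$$\tilde W_i=-h\alpha_iT_i+s\xi_i,\qquad\tilde V_i=(1-\lambda_i\alpha_i)T_i+h\lambda_is\xi_i+\varepsilon_i.$$

Since $T_i\sim\mathcal N(0,P_i)$, Eq. (10) gives

$$\operatorname{Cov}(\tilde W_i,\tilde V_i)=0,\qquad\operatorname{Var}\tilde W_i=\alpha_i^2P_i+s^2,\qquad\operatorname{Var}\tilde V_i=(1-\lambda_i\alpha_i)P_i+\sigma^2.$$

None of these depends on $h$. The two models therefore generate exactly the same data law.

**Step 4: concentration.** We continue to condition on $(X_i)$. The vector $\phi_{ij}=\operatorname{Cov}(\psi_i,T_j)$ is a posterior covariance, so it does not depend on $h$. Expanding in the independent innovations gives $\hat\psi_i^h=\Phi_i-h\Xi_i$, where

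$$\Phi_i=\sum_{j<i}\frac{1-\lambda_j\alpha_j}{\operatorname{Var}\tilde V_j}\phi_{ij}\tilde V_j,\qquad\Xi_i=\sum_{j<i}\frac{\alpha_j}{\operatorname{Var}\tilde W_j}\phi_{ij}\tilde W_j.$$

By Eq. (12) and $\operatorname{Cov}\Phi_i\preceq\operatorname{Cov}\psi_i\preceq r^2I$,

$$\operatorname{Cov}\Xi_i\preceq\frac{\lambda_i^2}{\lambda^2}\sum_{j<i}\frac{\phi_{ij}\phi_{ij}^\top}{P_j+\sigma^2}\preceq\frac{4\lambda_i^2}{\lambda^2}\operatorname{Cov}\Phi_i\preceq\frac{4\lambda_i^2r^2}{\lambda^2}I.$$

As $f_i=\Xi_i/\lambda_i$ for $i>b$, we obtain $\operatorname{Cov}f_i\preceq4r^2\lambda^{-2}I$.

Consider the at most $4N$ vectors $g_l/\varrho$, $\hat\psi_i^\pm/\varrho$ and $2f_i$. In either model, each is centered Gaussian with covariance at most

$$\frac{4r^2}{\varrho^2}I\preceq\frac{I}{16(d+\log\kappa)}.$$

A chi-squared variable with $k$ degrees of freedom exceeds $x$ with probability at most $2^{k/2}e^{-x/4}$. Let $\Omega$ be the event that all these vectors have norm at most one. By Eq. (9),

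$$\mathbb P(\Omega^c)\le12\kappa d\,2^{d/2}e^{-4(d+\log\kappa)}\le\tfrac14.$$

**Step 5: admissible models.** We make two changes, keeping the functions $\hat\psi_i^\pm,f_i,\alpha_i,\Sigma_i$ as they are.

- Every knot of norm above $\varrho$ is replaced by zero.
- The policy switches permanently to default rounds at the first index where $\|f_i\|>1/2$ or $\max_\pm\|\hat\psi_i^\pm\|>\varrho$.

On $\Omega$, neither change has any effect. We include the whole parameter path in $\mathcal H_0$. Conditions (A2) and (A3) are immediate.

For (A1) with random paths, the mean squared increment between indices is at most $3\bar\Delta^2\le m^2\Delta^2$. With the deterministic choice of $\bar\Delta$, every realized increment is at most $2\varrho/b+\bar\Delta\le m\Delta$. Each realization is then an admissible deterministic path.

For (A4), before the switch we have $W_i=c_i^\top X_i+s\xi_i$, where $c_i=f_i-h\alpha_i(\psi_i-\hat\psi_i^h)$. This vector is determined by the history, and $\|c_i\|\le1$ by Eqs. (9) and (12). The projection of $(X_i,W_i)$ on a unit vector $(u,u_0)$ has conditional variance

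$$\tfrac L4\|u+u_0c_i\|^2+4\mu u_0^2.$$

This lies in $[\mu,L]$, because $\kappa\ge16$, $\|u+u_0c_i\|^2\le2$, and $1\le2\|u+u_0c_i\|^2+3u_0^2$. Appendix A gives $q=1/12$.

To realize Eq. (11) as an SRM, let the policy set $X$ and the additional vertices

$$X'=\alpha_iX_i,\qquad Z^\pm=X_i^\top(f_i\pm\alpha_i\hat\psi_i^\pm).$$

In default rounds, it sets the additional vertices to zero. The equation of $W$ is then $W:=Z^h-h\psi_i^\top X'+s\xi_i$, which is linear Gaussian with parents $(Z^+,Z^-,X')$. The graph, the noise variances and the policy are the same for every $h$ and every choice of knots. The additional vertices are functions of the data, so they reveal nothing further.

Finally, draw $h$ uniformly. By Step 3, in the ideal models any estimate of $h\lambda$ errs by at least $\lambda$ with probability at least $1/2$. By Step 4, this probability is at least $1/4$ in the admissible models. The average squared error is thus at least $\lambda^2/4$, and some admissible environment has at least this error. □

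### B.3 Proof of Proposition 3.3

*Proof.* Leave $V$ unaltered once every $m$ rounds, with noise $\mathcal N(0,\sigma^2)$. Let $e$ be the error of OGD before an update.

First take $\beta_t\equiv0$, and alter the parents to $\mathcal N(0,H)$. Here $H$ has eigenvalue $\mu$ along $e$ (along any direction if $e=0$), and eigenvalue $L$ on the orthogonal complement. The next error satisfies

$$\mathbb E\|e^+\|^2\ge\big(1-2\eta\mu+\eta^2\mu L(d-1)\big)\mathbb E\|e\|^2+\eta^2\sigma^2L(d-1).$$

The error diverges unless $\eta<2/(L(d-1))\le4/(dL)$. In that range, its limit superior is at least $\kappa\eta d\sigma^2/4$.

Next take parents $\mathcal N(0,\mu I)$ and $\beta_t=t\Delta u$ for a unit vector $u$. Then $\mathbb Ee^+=(1-\eta\mu)\mathbb Ee+m\Delta u$, so the limit superior is at least $(m\Delta/(\mu\eta))^2$.

For $\eta\le4/(dL)$, the larger of these two bounds is $\gtrsim\kappa^{2/3}R_1+\kappa R_3$. The geometric mean of these two terms is $\kappa^{2/3}R_2$, which gives the last inequality of the proposition. □

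### B.4 Proof of Proposition 3.4

*Proof.* Use the normalization and sampling of Appendix B.1, now with $n=\lceil4d\log(1+\kappa)/q\rceil$ and $G_i=nI+\sum_{j\le i}p_jp_j^\top$. For $\rho\in(0,1]$, update once per block by

$$\hat\beta\leftarrow\hat\beta+\rho G_n^{-1}\sum p_i(y_i-p_i^\top\hat\beta).$$

Put $T=I-nG_n^{-1}$, so that $0\preceq T\preceq I$. We first show that $\mathbb E[T\mid\mathcal F_0]\succeq(q/10)I$.

A step with $p_i^\top G_{i-1}^{-1}p_i>1$ at least doubles the determinant. The expected number of such steps is therefore at most $d\log_2(1+\kappa)\le qn/2$.

Fix a unit vector $v$, and let $J$ count the remaining steps at which $(p_i^\top G_{i-1}^{-1}v)^2\ge\|G_{i-1}^{-1}v\|^2/2$. By (A4), $\mathbb E[J\mid\mathcal F_0]\ge qn/2$.

The sequence $\zeta_i=nv^\top G_i^{-1}v$ is non-increasing and starts at one. At a counted step, the Sherman–Morrison formula gives $\zeta_{i-1}-\zeta_i\ge\zeta_{i-1}^2/(4n)$. Hence $1/\zeta_n\ge1+J/(4n)$ and $v^\top Tv\ge J/(5n)$. This proves the claim.

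The error after the block is

$$(I-\rho T)f+(\beta_{\tau+mn}-\beta_\tau)-\rho G_n^{-1}\sum p_ip_i^\top(\theta_i-\beta_\tau)-\rho G_n^{-1}\sum p_i\varepsilon_i.$$

The four terms have second moments at most

$$(1-q\rho/10)\,\mathbb E\|f\|^2,\qquad(mn\Delta)^2,\qquad\rho^2\kappa(mn\Delta)^2,\qquad\rho^2d\sigma^2/n,$$

respectively. The third bound uses (A4) and the inequality $\|G_n^{-1}\sum p_ix_i\|^2\le n^{-1}\sum x_i^2$, valid for all scalars $x_i$. The fourth uses the independence assumption, which also makes the fourth term orthogonal to the others.

Young's inequality and iteration now give a limit superior

$$\lesssim(mn\Delta/\rho)^2+\kappa(mn\Delta)^2+\rho d\sigma^2/n.$$

Choosing $\rho=\min\{1,n/n_1\}$ completes the proof. □
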